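# Consistent extensions of binary data with few complete examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of positive and negative examples with missing bits is *consistent* if the missing bits can be filled in so that some Boolean function classifies every example correctly. Boros, Ibaraki and Makino showed that deciding consistency is NP-complete, but that the answer is always YES if no example is complete. We ask how many complete, or nearly complete, examples it takes to make the problem hard. Let $c_k$ be the number of examples with at most $k$ missing bits. The problem is NP-complete already for $c_0=2$. For every fixed $k\ge1$, in contrast, an instance reduces in polynomial time to one of size $2^{O(c_k^{1/k})}$, which can be solved in time $2^{2^{O(c_k^{1/k})}}$. Up to the constants in the exponents, the first bound is optimal unless P = NP, and the second is optimal under the Exponential Time Hypothesis. Unconditionally, the largest number of function values that data with $c_k\le c$ can determine is $2^{\Theta(c^{1/k})}$, and so is the largest size of a minimally inconsistent data set.

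*Keywords:* Logical analysis of data; Partially defined Boolean functions; Missing bits; Parameterized complexity; Polynomial method; NP-hardness

## 1. Introduction

A basic task in the logical analysis of data is to find a Boolean function that is true on given positive examples and false on given negative ones. When some bits of the examples are missing, the first thing to decide is whether they can be filled in so that such a function exists. Boros, Ibaraki and Makino [4] call the function a *consistent extension*, and denote the decision problem by CE($\mathcal C_{\rm all}$) when all Boolean functions are admitted.

They proved that CE($\mathcal C_{\rm all}$) is polynomially solvable with at most one missing bit per example, and NP-complete with at most two [4, Theorems 4 and 5]. They also noticed that the problem is trivial if *every* example has a missing bit, because the parity function is then a consistent extension [4, Observation 1]. Thus incomplete examples never contradict each other. They can only pass on information that comes from complete ones.

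This suggests a quantitative question. Suppose that a few patients have undergone all or almost all of the available tests, while each of the many other records lacks several results. How far can the information in the few good records be carried by the others, and how many good records does it take to make consistency hard to decide?

Let $m$ be the number of examples, and let $c_k$ be the number of those with at most $k$ missing bits. We obtain the following answers.

1. Data with $c_0\le1$ are always consistent, but CE($\mathcal C_{\rm all}$) is NP-complete for $c_0=2$, even with at most two missing bits per example (Theorem 3). This strengthens [4, Theorem 5].
2. For every fixed $k\ge1$, all but $2^{O(c_k^{1/k})}$ examples can be discarded in polynomial time. The remaining problem is solvable in time $2^{2^{O(c_k^{1/k})}}$ (Theorem 2).
3. For every fixed $k\ge1$, the problem is NP-complete with $c_k=O(\log^k m)$ (Theorem 5). Hence, under standard assumptions, both the double exponential and the exponent $1/k$ are necessary (Corollary 1).
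4. For every fixed $k\ge1$, data with $c_k\le c$ can determine $2^{\Theta(c^{1/k})}$ values of the extension and no more. The same holds for the number of examples needed to exhibit an inconsistency (Theorem 6).

These parameters do not seem to have been studied before. The sequel [5] of [4] compares other notions of extension. Parameterized studies of data completion usually restrict the *incomplete* part of the data, for example the number of rows and columns that cover the missing entries [7], or the number of missing entries per row [13]. A rule for removing rows with many missing entries appears in [8], for a different problem.

Our upper bounds replace parity by the sign of parity times a polynomial of degree $k$. Satisfying constraints by the signs of a solution of a homogeneous linear system is an idea of Seymour [17], developed by Kullmann [14] under the name of linear autarkies. We combine it with known bounds on the degree-$k$ closure of a set [3,10,12,15].

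The closest precedent for our lower bounds is the work of Balogh, Bollobás, Morris and Riordan [2]. Let a vertex of the $n$-cube become infected whenever it is the last uninfected vertex of a $(k+1)$-dimensional subcube. They showed that exactly $\sum_{i\le k}\binom ni$ initial vertices are needed to infect the whole cube. Examples are much weaker than this rule. An example forces the value at the last vertex of its subcube only if all the other vertices have the *same* value, and the forced value is then the *opposite* one. The main construction of this paper (Theorem 4) shows that $O(n^k)$ initial values nevertheless suffice, and that they can replace the nearly complete examples of any data set in $n$ variables.

Table 1 in the last section summarizes the results.

## 2. Preliminaries

### 2.1. Partially defined Boolean functions with missing bits

Let $\mathbb B=\{0,1\}$ and $\mathbb M=\{0,1,*\}$, where $*$ denotes a missing bit. For $a\in\mathbb M^n$, let $|a|$ be the number of ones in $a$, and let $Q(a)\subseteq\mathbb B^n$ be the set of vectors obtained by filling in its missing bits. This is a subcube, whose dimension is the number of missing bits. We often specify $a$ by giving $Q(a)$.

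A *partially defined Boolean function with missing bits* (pBmb) is a pair $D=(\widetilde T,\widetilde F)$ of subsets of $\mathbb M^n$. Its *examples* are the members of $\widetilde T$, with *label* 1, and those of $\widetilde F$, with label 0. We put $m=|\widetilde T|+|\widetilde F|$. As in [4, Examples 1 and 3], a vector may occur with both labels. It then counts as two examples, whose missing bits are filled in independently.

A function $f:\mathbb B^n\to\mathbb B$ *satisfies* an example $a$ with label $\gamma$ if $f(x)=\gamma$ for some $x\in Q(a)$. It is a *consistent extension* of $D$ if it satisfies all examples, and $D$ is *consistent* if it has such an extension.

> **Problem CE($\mathcal C_{\rm all}$)**
> Input: A pBmb $D$.
> Question: Is $D$ consistent?

We also consider the most robust extension problem of [4], in the following equivalent form.

> **Problem MRE($\mathcal C_{\rm all}$)**
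> Input: A pBmb $D$.
> Output: NO if $D$ is inconsistent; otherwise values for a smallest set of missing bits, after which no subcube of a positive example meets a subcube of a negative example.

Throughout, $k$ is a fixed integer. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and the degrees of polynomial time bounds, may depend on $k$. An example is *complete* if it has no missing bit, and *nearly complete* if it has at most $k$. The number of nearly complete examples is $c_k=c_k(D)$.

We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with at most $N$ variables and at most $N$ clauses cannot be solved in time $2^{o(N)}$ [11].

### 2.2. Polynomials of low degree

Let $\mathcal P_k$ be the space of real multilinear polynomials in $x_1,\dots,x_n$ of degree at most $k$. Following Nie and Wang [15], define the *degree-$k$ closure* of $P\subseteq\mathbb B^n$ by
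$$
\mathrm{cl}_k(P)=\{x\in\mathbb B^n \mid g(x)=0 \text{ for all } g\in\mathcal P_k \text{ that vanish on } P\}.
$$
Let $h_k(P)$ be the dimension of the space of restrictions to $P$ of the polynomials in $\mathcal P_k$. The following bound was proved over the two-element field in [3,12]. Over the reals it is a special case of [10, Theorems 1.2 and 1.3], which hold over every field.

**Lemma 1** [10]. *If $X\subseteq\mathbb B^n$ and $|X|\ge2^r$ for an integer $r\ge0$, then $h_k(X)\ge\sum_{i\le k}\binom ri$.*

**Lemma 2.** *Let $k\ge1$, $P\subseteq\mathbb B^n$ and $X=\mathrm{cl}_k(P)$.*

(i) *$|X|<2^{k|P|^{1/k}+k+1}$.*

(ii) *A polynomial $g\in\mathcal P_k$ with integer coefficients, whose set of zeros in $\mathbb B^n$ is exactly $X$, can be computed in time polynomial in $n$ and $|P|$.*

**Proof.** (i) A member of $\mathcal P_k$ vanishes on $X$ if and only if it vanishes on $P$. Hence $h_k(X)=h_k(P)\le|P|$. For $r=\lceil k|P|^{1/k}\rceil+k$ we have $\binom rk\ge(r/k)^k>|P|$, and so Lemma 1 gives $|X|<2^r$.

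(ii) The space $\mathcal P_k$ has dimension at most $(n+1)^k$. Use Gaussian elimination to find a basis $g_0,\dots,g_\ell$, with integer coefficients, of the subspace of polynomials that vanish on $P$. (If this subspace is zero, take $g=0$.) Let $M$ be the largest sum of the absolute values of the coefficients of a $g_i$, and put
$$
g=\sum_{i=0}^{\ell}(M+1)^i g_i .
$$
The coefficients of $g$ have polynomial length, and $g$ vanishes on $X$. If $x\in\mathbb B^n\setminus X$, let $i$ be the largest index with $g_i(x)\ne0$. Then
$$
|g(x)|\ge(M+1)^i-M\sum_{j<i}(M+1)^j=1. \qquad\square
$$

## 3. Problem CE: positive results

In this section $k\ge1$. For a pBmb $D$, let
$$
P=\bigcup\{Q(a)\mid a \text{ is a nearly complete example}\},\qquad X=\mathrm{cl}_k(P).
$$
Since $|P|\le2^kc_k$, Lemma 2 gives
$$
|X|<2^{R},\qquad\text{where } R=2k\,c_k^{1/k}+k+1. \tag{1}
$$
The *core* of $D$ consists of the examples $a$ with $Q(a)\subseteq X$. It contains all nearly complete examples. We shall show that nothing outside the core matters.

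### 3.1. Extensions obtained from polynomials

**Lemma 3.** *Let $a\in\mathbb M^n$ have more than $k$ missing bits, and let $g\in\mathcal P_k$ be nonzero somewhere on $Q(a)$. Then $(-1)^{|x|}g(x)$ takes both a positive and a negative value on $Q(a)$.*

**Proof.** A monomial of degree at most $k$ omits some variable $x_j$ with $a_j=*$. Flipping $x_j$ maps $Q(a)$ to itself, preserves the monomial and changes the sign of $(-1)^{|x|}$. By linearity,
$$
\sum_{x\in Q(a)}(-1)^{|x|}g(x)=0 .
$$
Since some term of this sum is nonzero, terms of both signs occur. □

Let $g$ be the polynomial of Lemma 2(ii). For any $f_0:X\to\mathbb B$, define
$$
f^+(x)=\begin{cases} f_0(x)&\text{if } g(x)=0,\\ 1&\text{if } (-1)^{|x|}g(x)>0,\\ 0&\text{if } (-1)^{|x|}g(x)<0,\end{cases} \tag{2}
$$
and define $f^-$ in the same way with $-g$ in place of $g$.

**Theorem 1.** *The core of $D$ has fewer than $2\cdot4^R$ examples. For every $f_0$, the functions $f^+$ and $f^-$ satisfy all examples outside the core. In particular, $D$ is consistent if and only if its core is consistent.*

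**Proof.** An example of the core is determined by its label and by the smallest and the largest vector of its subcube, both of which lie in $X$. The first claim therefore follows from (1).

An example $a$ outside the core has more than $k$ missing bits, and $g$ is nonzero somewhere on $Q(a)$. By Lemma 3, each of $f^+$ and $f^-$ takes both values on $Q(a)$. Finally, whether a function satisfies the core depends only on its restriction to $X$. Hence, if $f_0$ is the restriction of a consistent extension of the core, then $f^+$ is a consistent extension of $D$. The converse is clear. □

If $P$ is empty, we may take $g=1$, and $f^-$ is the parity function used in [4, Observation 1].

**Example 1.** Let $k=1$ and $n=3$. Let $(0,0,0)$ be a positive example, let $(1,1,0)$ and $(0,0,1)$ be negative examples, and let all six vectors with two missing bits occur with both labels. Neither parity nor its complement is a consistent extension. Here $X=\{x\mid x_1=x_2\}$, we may take $g=x_1-x_2$, and the core consists of the three complete examples. Formula (2) gives
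$$
f^+(1,0,1)=f^+(0,1,0)=1,\qquad f^+(1,0,0)=f^+(0,1,1)=0 .
$$
These four values satisfy the twelve incomplete examples.

### 3.2. The algorithm

**Algorithm FIND-CE($\mathcal C_{\rm all}$)**

*Input:* A pBmb $D$.

*Output:* A consistent extension of $D$ if there is one; otherwise NO.

*Step 1.* Compute $P$. If $P=\emptyset$, output the parity function and halt. Otherwise compute $g$ by Lemma 2(ii).

*Step 2.* For each example $a$, substitute the known bits of $a$ into $g$. Keep $a$ if the resulting polynomial is zero, and discard it otherwise.

*Step 3.* Find a set $J$ of fewer than $|P|$ coordinates such that the projection $x\mapsto x[J]$ is injective on the real affine hull of $P$. Project the remaining examples on $J$, and call the resulting pBmb $D_0$.

*Step 4.* Try all assignments of values to the vectors covered by the subcubes of $D_0$, giving the value 0 to all other vectors. If one of them defines a consistent extension $f_1$ of $D_0$, output (2) with $f_0(x)=f_1(x[J])$. Otherwise output NO.

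**Theorem 2.** *Let $k\ge1$ be fixed. In polynomial time, a pBmb can be reduced to one with $2^{O(c_k^{1/k})}$ examples and $O(c_k)$ variables, which is consistent if and only if the original is. Problem* CE($\mathcal C_{\rm all}$) *can be solved, and an extension found, in time*
$$
2^{2^{O(c_k^{1/k})}}+(n+m)^{O(1)} .
$$

**Proof.** If $P=\emptyset$, the empty pBmb serves as the reduced instance. Assume $P\ne\emptyset$.

A multilinear polynomial vanishes on a whole Boolean cube only if it is the zero polynomial. Hence Step 2 keeps exactly the core.

The affine hull of $P$ has dimension less than $|P|$, so a set $J$ as in Step 3 can be found by Gaussian elimination. Since $k\ge1$, every affine function that vanishes on $P$ vanishes on $X$. Thus $X$ lies in the affine hull of $P$, and the projection is injective on $X$. For each example $a$ of the core, it maps $Q(a)$ onto $Q(a[J])$. Therefore $D_0$ is consistent if and only if the core is, and the algorithm is correct by Theorem 1.

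Steps 1–3 take polynomial time. The pBmb $D_0$ has fewer than $2\cdot4^R$ examples and fewer than $2^kc_k$ variables. Step 4 tries at most $2^{|X|}$ assignments, each in time polynomial in $2^R$ and $c_k$. The time bound follows from (1). □

In particular, CE($\mathcal C_{\rm all}$) is polynomially solvable for instances with $c_k=o((\log\log m)^k)$.

## 4. Problem CE: negative results

We first encode 3-SAT by a pBmb with logarithmically many variables. We then show that a pBmb with few variables needs only few nearly complete examples.

### 4.1. Two complete examples

If $c_0\le1$, then parity or its complement is a consistent extension. One more complete example makes the problem hard.

**Theorem 3.** *Problem* CE($\mathcal C_{\rm all}$) *is* NP-*complete, even if exactly two examples are complete and every example has at most two missing bits. Moreover, a* 3-CNF *with at most $N\ge2$ variables and at most $N$ clauses can be reduced in polynomial time to such an instance with $n=2\log_2N+O(1)$ variables.*

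**Proof.** The problem is in NP, since the values of the missing bits form a certificate.

Given a 3-CNF $\Phi$, we first rewrite it with clauses that have two positive and two negative positions, a form used by Schaerf [16]. Take as *symbols* the literals of $\Phi$ and two further symbols $\top$ and $\bot$. Each symbol $p$ has a Boolean unknown $y_p$. Write $(p,q;p',q')$ for the constraint
$$
y_p\vee y_q\vee\bar y_{p'}\vee\bar y_{q'} .
$$
For every variable $u$ of $\Phi$, take the constraints $(u,\bar u;\top,\top)$ and $(\bot,\bot;u,\bar u)$. For every clause $l_1\vee l_2\vee l_3$, take $(l_1,l_2;\bar l_3,\bar l_3)$. These constraints, at most $3N$ in number, have a solution with $y_\top=1$ and $y_\bot=0$ if and only if $\Phi$ is satisfiable.

Let $L=\lceil\log_2 3N\rceil$. After adding unused symbols and repeating constraints, we may identify the set of symbols with $\mathbb B^L$ and index the constraints by $j\in\mathbb B^L$. For $j\in\mathbb B^L$ and $s\in\mathbb B^2$, define a symbol $\nu(j,s)$ as follows. If constraint $j$ is $(p,q;p',q')$, then the two vectors $s$ with $|j|+|s|$ even receive $p$ and $q$, and the other two receive $p'$ and $q'$.

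Let $n=2L+3$, and write $w\in\mathbb B^n$ as $w=(j,s,v,t)\in\mathbb B^L\times\mathbb B^2\times\mathbb B^L\times\mathbb B$. Define the *owner* of $w$ by
$$
\omega(j,s,v,t)=\begin{cases}\nu(j,s)&\text{if } t=0,\\ v&\text{if } t=1.\end{cases}
$$
The vectors owned by $p$ induce a connected subgraph of the $n$-cube. Indeed, they consist of the subcube $H_p=\mathbb B^L\times\mathbb B^2\times\{p\}\times\{1\}$ and of the subcubes $\{(j,s)\}\times\mathbb B^L\times\{0\}$ with $\nu(j,s)=p$. Each of the latter is joined to $H_p$ by the edge $(j,s,p,*)$.

The pBmb has the following examples:

(a) every edge of the cube whose ends have the same owner, with both labels;

(b) for each $j\in\mathbb B^L$, the subcube $\{j\}\times\mathbb B^2\times\{\mathbf 0\}\times\{0\}$, with label 1;

(c) one vector $w\in H_\top$ with $|w|$ even, with label 1, and one vector $w\in H_\bot$ with $|w|$ even, with label 0.

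A function $f$ satisfies (a) if and only if it takes different values at the two ends of each of these edges. By connectivity, this holds if and only if
$$
f(w)\equiv y_{\omega(w)}+|w|\pmod 2\qquad\text{for all } w,
$$
for some values $y_p$. The values of such an $f$ on the $j$th subcube in (b) are $y_p,y_q,\bar y_{p'},\bar y_{q'}$. Hence $f$ satisfies this example if and only if $y$ satisfies constraint $j$. It satisfies (c) if and only if $y_\top=1$ and $y_\bot=0$.

Thus the pBmb is consistent if and only if $\Phi$ is satisfiable. Since $2^n=O(N^2)$, the construction takes polynomial time. □

### 4.2. Eliminating nearly complete examples

In this subsection $k\ge1$ and $d=k+1$. We want to force about $2^n$ values from $O(n^k)$ complete examples, using examples with $d$ missing bits.

The obvious attempt stops after one step. If $f(x)=0$ for all $x$ with $|x|\le k$, then suitable positive examples force $f(x)=1$ for $|x|=k+1$. But every $d$-dimensional subcube whose largest vector has $k+2$ ones now contains both values, and forces nothing.

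We therefore use a constant number of copies of $\mathbb B^n$. In each copy the value will change after every $d$ layers, and different copies will be in different phases. A copy forces its own changes of value. Its other layers are forced by neighbouring copies that have just changed to the opposite value. The next lemma provides the phases.

**Lemma 4.** *There are an integer $K$, depending only on $d$, and a map $\theta:\mathbb B^K\to\mathbb Z_{2d}$ with the following property. For all $z\in\mathbb B^K$ and $\tau\in\mathbb Z_{2d}$, there is a $d$-dimensional subcube $C(z,\tau)$ containing $z$, such that every $y\in C(z,\tau)\setminus\{z\}$ satisfies $y\ne\mathbf 0$ and $\theta(y)=\tau$.*

**Proof.** Let $K=ds$, where $s$ will be chosen large, and split the coordinates into $s$ blocks of size $d$. Let $C_i(z)$ be the subcube of vectors that agree with $z$ outside block $i$. For fixed $z$, the $s$ sets $C_i(z)\setminus\{z\}$ are pairwise disjoint, so at least $s-1$ of them avoid $\mathbf 0$.

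Choose the values of $\theta$ independently and uniformly at random. Let $A(z,\tau)$ be the event that no $C_i(z)$ can serve as $C(z,\tau)$. Its probability is at most
$$
p=\bigl(1-(2d)^{-(2^d-1)}\bigr)^{s-1}.
$$
The event depends on at most $s2^d$ values of $\theta$. Since $y\in C_i(z)$ is equivalent to $z\in C_i(y)$, each value $\theta(y)$ affects at most $2d\cdot s2^d$ events. Hence each event is mutually independent of all but at most $\Delta=2d(s2^d)^2$ of the others.

For large $s$ we have $ep(\Delta+1)\le1$. Under this condition, the Lovász Local Lemma [1] states that with positive probability none of the events occurs. □

We fix $K$, $\theta$ and the subcubes $C(z,\tau)$. They do not depend on the input.

**Theorem 4.** *Let $k\ge1$ be fixed, and let $D$ be a pBmb with $n$ variables and $m$ examples. In time polynomial in $2^n+m$, one can construct a pBmb $D'$ with $K+n$ variables, consisting of a set $D_n^*$ of examples that depends only on $n$, and of one further example $a'$ for each example $a$ of $D$, such that the following hold.*

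(i) *$D_n^*$ has fewer than $2^K(n+1)^k$ complete examples, and its other examples have exactly $k+1$ missing bits. If $a$ has $j$ missing bits, then $a'$ has $\max\{j,k+1\}$.*

(ii) *There is a Boolean function $\varphi$ such that $f:\mathbb B^K\times\mathbb B^n\to\mathbb B$ satisfies $D_n^*$ if and only if $f(z,x)=\varphi(z,x)$ for all $z\ne\mathbf 0$ and all $x$.*

(iii) *A function $f$ that satisfies $D_n^*$ satisfies $a'$ if and only if the function $f(\mathbf 0,\cdot)$ satisfies $a$.*

*In particular, $c_k(D')=O(n^k)$, and $D'$ is consistent if and only if $D$ is.*

**Proof.** For $t\in\mathbb Z_{2d}$, put $\sigma(t)=0$ if $t\in\{0,\dots,d-1\}$ and $\sigma(t)=1$ if $t\in\{d,\dots,2d-1\}$. Let
$$
\varphi(z,x)=\sigma(\theta(z)+|x|).
$$
For every $(z,x)$ with $z\ne\mathbf 0$, the set $D_n^*$ contains one example with label $\gamma=\varphi(z,x)$. Its subcube $E(z,x)$ contains $(z,x)$ and is defined as follows.

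*Type 1:* $|x|\le k$. Let $E(z,x)=\{(z,x)\}$.

*Type 2:* $|x|\ge d$ and $\theta(z)+|x|\equiv0\pmod d$. Let $E(z,x)=\{z\}\times Q(x^*)$, where $x^*$ is obtained from $x$ by replacing its first $d$ ones by $*$.

*Type 3:* $|x|\ge d$ and $\theta(z)+|x|\not\equiv0\pmod d$. Let $E(z,x)=C(z,\tau)\times\{x\}$, where $\tau=(1-\gamma)d-|x|$.

Order the vectors $(z,x)$ with $z\neq\mathbf 0$ by increasing $|x|$, placing Type 2 before Type 3 when $|x|$ is equal. We claim that
$$
\text{every } (y,x')\in E(z,x)\setminus\{(z,x)\} \text{ has } y\ne\mathbf 0,\ \text{precedes } (z,x),\ \text{and has } \varphi(y,x')=1-\gamma. \tag{3}
$$
For Type 1 there is nothing to prove.

For Type 2 we have $y=z$ and $|x|-d\le|x'|\le|x|-1$. The number $t=\theta(z)+|x|$ is $0$ or $d$ modulo $2d$, and so $\sigma(t-1)=\dots=\sigma(t-d)=1-\sigma(t)$. This gives (3).

For Type 3 we have $x'=x$, and Lemma 4 gives $y\ne\mathbf 0$ and $\theta(y)+|x|\equiv(1-\gamma)d\pmod{2d}$. Thus $(y,x)$ is of Type 2 and $\varphi(y,x)=1-\gamma$. This completes the proof of (3).

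Let $f$ satisfy $D_n^*$. We show by induction along the order that $f(z,x)=\varphi(z,x)$ whenever $z\neq\mathbf 0$. By (3) and the induction hypothesis, $f$ equals $1-\gamma$ on $E(z,x)\setminus\{(z,x)\}$. Since $f$ takes the value $\gamma$ on $E(z,x)$, we get $f(z,x)=\gamma$. Conversely, if $f=\varphi$ whenever $z\ne\mathbf 0$, then the example with subcube $E(z,x)$ is satisfied at $(z,x)$. This proves (ii).

Next, let $a$ be an example of $D$ with label $\gamma$ and $j$ missing bits. The example $a'$ receives the same label. If $j\ge d$, put $Q(a')=\{\mathbf 0\}\times Q(a)$, for which (iii) is clear. If $j\le d-1$, put
$$
Q(a')=C'\times Q(a),
$$
where $C'$ is a $(d-j)$-dimensional subcube of $C\bigl(\mathbf 0,(1-\gamma)d-|a|\bigr)$ containing $\mathbf 0$. For $(y,x)\in Q(a')$ with $y\ne\mathbf 0$, we have
$$
\theta(y)+|x|\equiv(1-\gamma)d+(|x|-|a|)\pmod{2d},\qquad 0\le|x|-|a|\le d-1 .
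$$
Hence $\varphi(y,x)=1-\gamma$. By (ii), a function that satisfies $D_n^*$ can take the value $\gamma$ on $Q(a')$ only within $\{\mathbf 0\}\times Q(a)$. This proves (iii).

The examples $a'$ are distinct, since $a$ can be read off from the last $n$ coordinates of $a'$. They do not belong to $D_n^*$, since their subcubes contain vectors with $z=\mathbf 0$. The number of examples of Type 1 is $(2^K-1)\sum_{i\le k}\binom ni<2^K(n+1)^k$. The rest of (i) and the time bound are clear from the construction. □

### 4.3. Optimality of Theorem 2

**Theorem 5.** *For every fixed $k\ge1$, problem* CE($\mathcal C_{\rm all}$) *is* NP-*complete, even if only $O(\log^k m)$ examples are complete and all the others have exactly $k+1$ missing bits.*

**Proof.** Apply Theorem 4 to the instance of Theorem 3. Since $2^n=O(N^2)$, this takes polynomial time. Since $k+1\ge2$, each example of the resulting pBmb has either $0$ or $k+1$ missing bits, and
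$$
c_k=O(n^k)=O(\log^kN). \tag{4}
$$
The images of the examples (b) alone show that $m\ge N$. □

The passage from a reduction with a small parameter to the following bounds is as in the work of Cygan, Pilipczuk and Pilipczuk on edge clique cover [6].

**Corollary 1.** *For every fixed $k\ge1$ there is an $\varepsilon>0$ such that the following hold.*

(i) *Under* ETH, *problem* CE($\mathcal C_{\rm all}$) *cannot be solved in time $2^{2^{\varepsilon c_k^{1/k}}}(n+m)^{O(1)}$.*

(ii) *Unless* P = NP, *no polynomial time algorithm reduces every instance of* CE($\mathcal C_{\rm all}$) *to an equivalent instance of size $O\bigl(2^{\varepsilon c_k^{1/k}}\bigr)$.*

**Proof.** By (4), the instances of Theorem 5 satisfy $c_k^{1/k}\le A\log_2N$ for a constant $A$. Since CE($\mathcal C_{\rm all}$) is in NP, there is a constant $B\ge1$ such that an instance of size $S$ reduces in polynomial time to a 3-CNF with $O(S^B)$ variables and clauses. Let $\varepsilon=1/(2AB)$.

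An algorithm as in (i) would solve 3-SAT in time $2^{\sqrt N}N^{O(1)}$, contradicting ETH.

An algorithm as in (ii), composed with the two reductions, would turn a 3-CNF with at most $N$ variables and clauses into an equisatisfiable one with $O(\sqrt N)$ variables and clauses, in polynomial time. Repeating this until $N$ is bounded by a constant would solve 3-SAT in polynomial time. □

## 5. Determined vectors and minimally inconsistent data

The same growth rate answers two questions that involve no complexity assumption. A vector $x$ is *determined* by a consistent pBmb if all its consistent extensions agree at $x$. A pBmb is *minimally inconsistent* if it is inconsistent and becomes consistent when any one example is removed.

Consider all pBmbs with $c_k\le c$, in any number of variables. Let $\delta_k(c)$ be the supremum of the number of determined vectors over the consistent ones. Let $\mu_k(c)$ be the supremum of the number of examples over the minimally inconsistent ones.

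**Theorem 6.** *We have $\delta_0(1)=\mu_0(2)=\infty$. For every fixed $k\ge1$, as $c\to\infty$,*
$$
\delta_k(c)=2^{\Theta(c^{1/k})}\qquad\text{and}\qquad\mu_k(c)=2^{\Theta(c^{1/k})}.
$$

**Proof.** Let $n\ge1$ and $\ell=2^n$, and let $x^1,\dots,x^\ell$ be a Hamiltonian path in the $n$-cube. Let $H_n$ be the pBmb with examples $a^1,\dots,a^{\ell+1}$, where $a^i$ has label $i\bmod2$ and
$$
Q(a^1)=\{x^1\},\qquad Q(a^i)=\{x^{i-1},x^i\}\quad(2\le i\le\ell),\qquad Q(a^{\ell+1})=\{x^\ell\}.
$$
By induction on $i$, the first $\ell$ examples force $f(x^i)=i\bmod2$ for all $i$, and then $a^{\ell+1}$ is violated. If $a^i$ is removed, the other examples are satisfied by setting $f(x^h)=h\bmod2$ for $h<i$ and $f(x^h)=(h+1)\bmod2$ for $h\ge i$.

Thus $H_n$ is minimally inconsistent, and it has two complete examples. Without $a^{\ell+1}$, it has one complete example and determines all $2^n$ vectors. This proves the statement for $k=0$.

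Now let $k\ge1$. For a consistent pBmb, Theorem 1 gives two consistent extensions $f^+$ and $f^-$ that differ everywhere outside $X$. Hence at most $|X|$ vectors are determined. Also by Theorem 1, a minimally inconsistent pBmb equals its core. Both upper bounds follow from (1) and the bound on the size of the core.

For the lower bounds, let $c$ be large, and let $n$ be the largest integer with $2^K(n+1)^k\le c$. Then $n=\Omega(c^{1/k})$. By Theorem 4, the pBmb $D_n^*$ is consistent, has $c_k\le c$, and determines at least $2^n$ vectors.

Finally, apply Theorem 4 to $H_n$, and choose a minimally inconsistent subset of the inconsistent pBmb $H_n'$. This subset has $c_k\le c$. By Theorem 4(ii) and (iii), removing any one of the examples $(a^i)'$ makes $H_n'$ consistent. Therefore the subset contains all $2^n+1$ of them. □

## 6. Problem MRE

Theorem 2 has no counterpart for most robust extensions, unless P = NP. To show this, we adapt the construction used for positive functions in [4, Theorem 20].

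**Theorem 7.** *For every fixed $k\ge0$, problem* MRE($\mathcal C_{\rm all}$) *is* NP-*hard, even if $c_k=0$.*

**Proof.** Let $G=(V,E)$ be a graph. Take one coordinate for each vertex, and $k+1$ extra coordinates that are missing in every example. The examples are:

- for each $e\in E$, a positive example $a^e$ with $*$ at the two ends of $e$ and 0 on the rest of $V$;
- for each $v\in V$, a negative example $b^v$ with $*$ at $v$ and 0 on the rest of $V$;
- a negative example $b$ that is 0 on all of $V$.

We claim that the least number of bits to be fixed is $|E|+\mathrm{vc}(G)$, where $\mathrm{vc}(G)$ is the minimum size of a vertex cover. Computing $\mathrm{vc}(G)$ is NP-hard [9].

Let $U$ be a vertex cover. In each $a^e$, fix to 1 the bit of one end of $e$ that lies in $U$. In each $b^v$ with $v\in U$, fix bit $v$ to 0. Now every positive example has a 1 in $U$, and every negative example is 0 on $U$. Hence $|E|+|U|$ bits suffice.

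Conversely, consider any feasible choice of fixed bits. The resulting subcube of $a^e$ cannot contain $Q(b)$. Hence $a^e$ has a fixed bit, and if it has only one, this is either an extra bit or a bit of $V$ fixed to 1. In both cases the resulting subcube meets $Q(b^v)$ for an end $v$ of $e$, and so $b^v$ has a fixed bit as well.

Take the vertices $v$ for which $b^v$ has a fixed bit, together with one end of each edge $e$ for which $a^e$ has at least two. They form a vertex cover. Therefore at least $|E|+\mathrm{vc}(G)$ bits are fixed. □

## 7. Conclusion and discussion

We have determined how the consistency problem for data with missing bits depends on the number of examples that are complete or nearly so. The results are collected in Table 1.

**Table 1.** Results for the class of all Boolean functions, when $c$ examples have at most $k$ missing bits.

| | $k=0$ | fixed $k\ge1$ |
|---|---|---|
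| CE is NP-complete with | $c=2$ [Th. 3] | $c=O(\log^km)$ [Th. 5] |
| Time for CE, apart from a polynomial | no bound in $c$ ᵃ [Th. 3] | $2^{2^{\Theta(c^{1/k})}}$ ᵇ [Th. 2, Cor. 1] |
| Size after polynomial time reduction | no bound in $c$ ᵃ [Th. 3] | $2^{\Theta(c^{1/k})}$ ᵃ [Th. 2, Cor. 1] |
| Most determined vectors | unbounded for $c=1$ [Th. 6] | $2^{\Theta(c^{1/k})}$ [Th. 6] |
| Largest minimally inconsistent pBmb | unbounded for $c=2$ [Th. 6] | $2^{\Theta(c^{1/k})}$ [Th. 6] |
| MRE is NP-hard with | $c=0$ [Th. 7] | $c=0$ [Th. 7] |

ᵃ The lower bound assumes P ≠ NP. ᵇ The lower bound assumes ETH.

Theorem 1 also applies to data with errors. The examples outside the core can be satisfied whatever values are chosen on $X$. Hence the least number of examples that a function must violate is the same for a pBmb and for its core, and it can be computed within the time bound of Theorem 2.

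The constants in the exponents remain open. The upper bound (1) has the constant $2k$, whereas the lower bounds lose a factor that depends on the number $K$ of Lemma 4. We do not know whether $c^{-1/k}\log_2\delta_k(c)$ tends to a limit, even for $k=1$. It would also be interesting to find the right bounds when $k$ grows with $c$.

## References

[1] N. Alon, J.H. Spencer, The Probabilistic Method, 4th ed., Wiley, Hoboken, NJ, 2016.

[2] J. Balogh, B. Bollobás, R. Morris, O. Riordan, Linear algebra and bootstrap percolation, J. Combin. Theory Ser. A 119 (2012) 1328–1335.

[3] I. Ben-Eliezer, R. Hod, S. Lovett, Random low-degree polynomials are hard to approximate, Comput. Complexity 21 (2012) 63–81.

[4] E. Boros, T. Ibaraki, K. Makino, Logical analysis of binary data with missing bits, Artificial Intelligence 107 (1999) 219–263.

[5] E. Boros, T. Ibaraki, K. Makino, Variations on extending partially defined Boolean functions with missing bits, Inform. and Comput. 180 (2003) 53–70.

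[6] M. Cygan, M. Pilipczuk, M. Pilipczuk, Known algorithms for edge clique cover are probably optimal, SIAM J. Comput. 45 (2016) 67–83.

[7] E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, S. Szeider, The parameterized complexity of clustering incomplete data, arXiv:1911.01465.

[8] E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, S. Szeider, From data completion to problems on hypercubes: A parameterized analysis of the independent set problem, arXiv:2407.10699.

[9] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, New York, 1979.

[10] A. Golovnev, Z. Guo, P. Hatami, S. Nagargoje, C. Yan, Hilbert functions and low-degree randomness extractors, in: Proc. APPROX/RANDOM 2024; theorem numbers refer to arXiv:2405.10277.

[11] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[12] P. Keevash, B. Sudakov, Set systems with restricted cross-intersections and the minimum rank of inclusion matrices, SIAM J. Discrete Math. 18 (2005) 713–727.

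[13] T. Koana, V. Froese, R. Niedermeier, The complexity of binary matrix completion under diameter constraints, arXiv:2002.05068.

[14] O. Kullmann, Investigations on autark assignments, Discrete Appl. Math. 107 (2000) 99–137.

[15] Z. Nie, A.Y. Wang, Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry, J. Combin. Theory Ser. A 134 (2015) 196–220.

[16] A. Schaerf, On the complexity of the instance checking problem in concept languages with existential quantification, J. Intelligent Information Systems 2 (1993) 265–278.

[17] P.D. Seymour, On the two-colouring of hypergraphs, Quart. J. Math. Oxford 25 (1974) 303–312.
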